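\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\re}{Re}
\def\M{{\mathcal M}}
\def\N{{\mathcal N}}
\def\C{{\mathcal C}}
\def\gA{{\mathfrak A}}
\def\f{\varphi}
\def\s{\sigma}
\def\e{\epsilon}
\def\III{{\rm III}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Weyl--von Neumann theorem for type $\III_1$ factors\\ and the sharpness of Landauer's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\f$ and $\psi$ be faithful normal states of a type $\III_1$ factor with separable predual. We prove that $\f$ is unitarily conjugate to the Araki perturbation of $\psi$ by an operator of arbitrarily small norm, which can be taken in any given weakly dense unital $C^*$-subalgebra. The Connes--St{\o}rmer transitivity theorem thus holds for the modular Hamiltonians themselves, in operator norm. As a consequence, Longo's incremental free energy of a faithful finite index channel between such factors is a shift of the Hamiltonian, up to an arbitrarily small bounded error. Moreover, with any type $\III_1$ equilibrium reservoir, a memory of Jones index $d^2$ can be erased without error by a transition whose heat operator is arbitrarily close in norm to $kT\log d$. No ergodicity is assumed. Conversely, a factor reservoir for which Landauer's bound is sharp, and stays sharp under all bounded perturbations, is of type $\III_1$. Finally, any two equilibrium systems that generate the injective $\III_1$ factor become isomorphic $W^*$-dynamical systems after an arbitrarily small quasi-local perturbation of one of them.
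\end{abstract}

\section{Introduction}
In \cite{L}, Longo attaches a Hamiltonian and an incremental free energy to a finite index quantum channel between von Neumann algebras. For factors the free energy is $-kT\log d$, where $d^2$ is the Jones index, and Jones' theorem gives a gap equal to one half of Landauer's bound. This free energy is defined through a thermodynamical relation. One would like to know whether $kT\log d$ is the heat of an actual process, and which infinite reservoirs allow such a process. Longo also asks how his analysis fits with the one by Jak\v si\'c and Pillet \cite{JP}, where heat is defined dynamically.

We answer these questions by means of a structure theorem for factors. Let $\M$ be a factor of type $\III_1$ with separable predual, $\gA\subset\M$ a $\s$-weakly dense unital $C^*$-subalgebra, and $\f,\psi$ faithful normal states of $\M$. We shall show that, for every $\e>0$, there are a unitary $u\in\M$ and a selfadjoint $V\in\gA$ such that
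\begin{equation}\label{main}
u\f u^*=\psi^V\ ,\qquad \|V\|<\e\ .
\end{equation}
Here $\psi^V$ is Araki's perturbed functional. In terms of densities, \eqref{main} reads $u(\log h_\f)u^*=\log h_\psi+V$. So, at a given temperature, a type $\III_1$ factor carries only one equilibrium dynamics, up to inner conjugacy and arbitrarily small bounded perturbations.

Formula \eqref{main} is Theorem \ref{WvN}. Its thermodynamical consequences are drawn in Section \ref{Phys}, and the main estimate is proved in the Appendix. We first describe the background.

\subsection{Landauer's bound and infinite reservoirs}
If a memory loses entropy $\Delta S$ by interacting with a reservoir at inverse temperature $\beta=1/kT$, the reservoir receives a mean heat $Q$ with
\[
\beta Q\geq\Delta S\ .
\]
This is Landauer's principle \cite{La}. Reeb and Wolf \cite{RW} proved that a finite dimensional reservoir stays a definite distance away from equality when $\Delta S\neq0$. Jak\v si\'c and Pillet \cite{JP} proved the inequality for infinite reservoirs in KMS states. They obtained equality in the adiabatic limit, assuming that the coupled system is ergodic along the interpolating path. Such an assumption has to be verified model by model, and it can fail.

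We shall see that sharpness of the bound needs no dynamical assumption once the reservoir is of type $\III_1$. The conclusion is also stronger than a statement on mean values: the erasure is exact, and the heat is controlled in operator norm. The memory may be any finite index extension of the reservoir, so the value $\frac12kT\log2$ found in \cite{L} occurs as an optimal heat too.

\subsection{Mathematical context}

\subsubsection{Homogeneity of the state space}
Connes and St{\o}rmer \cite{CS} proved that the unitary orbit of a normal state of a $\III_1$ factor is norm dense in the normal state space. Haagerup and St{\o}rmer \cite{HS} described the orbit closures in general, and van Luijk, Stottmeister, Werner and Wilming \cite{LSWW} interpreted these results as embezzlement of entanglement. All of this concerns the norm of the predual, which gives no operator norm control on the modular Hamiltonians.

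A uniform approximation was obtained by Connes and Takesaki \cite[Chap.~II]{CT} for weights of infinite multiplicity, namely with properly infinite centraliser. The centraliser of a state is finite, and it is generically trivial by a theorem of Marrakchi and Vaes \cite{MV}. For such a state it is not even apparent that some non-trivial projection has bounded commutator with the modular Hamiltonian. As far as we know, \eqref{main} is new already for $\gA=\M$.

\subsubsection{The Weyl--von Neumann theorem}
Two selfadjoint operators on a separable Hilbert space, both with spectrum $\mathbb R$, are unitarily equivalent up to a compact operator of arbitrarily small norm. In \eqref{main}, the type $\III_1$ property replaces the condition on the spectrum, and $\gA$ replaces the compact operators. In statistical mechanics $\gA$ is the quasi-local algebra. As in the classical case, the spectral type turns out to be unstable (Corollary \ref{spec}). Related results in norm are known for flows with the Rohlin property on $C^*$-algebras \cite{Ki}; no such property is assumed here.

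\subsubsection{The method}
The Connes--St{\o}rmer theorem provides isometries that almost intertwine two modular groups in the $L^2$ sense. To pass from $L^2$ to the operator norm, we minimise the intertwining defect, slightly perturbed, over the unit ball of $\M$. We then use the positivity of the second variation at the minimiser, with test directions supplied by the Connes--St{\o}rmer theorem again. The idea of deriving regularity from a stability inequality comes from the theory of harmonic maps into spheres \cite{SU}. We also borrow the variational principle of Borwein and Preiss \cite{BP}, Connes' joint distribution trick \cite{C76} and Maz'ya's dyadic truncation \cite{Ma}.

\section{Modular Hamiltonians up to small perturbations}\label{Math}
All von Neumann algebras have separable preduals. In this section and in the Appendix, $\f,\psi,\chi$ denote faithful normal positive functionals.

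\subsection{Perturbations and intertwiners}
We view the standard Hilbert space $L^2(\M)$ as an $\M-\M$ bimodule, with modular conjugation $J$ and scalar product linear in the second variable. The vector representative of $\f$ in the natural cone $L^2(\M)_+$ is $\xi_\f$, and $\|\xi_\f-\xi_\psi\|^2\leq\|\f-\psi\|$. We write $x\f x^*$ for $\f(x^*\cdot x)$.

Let $\Delta_{\psi,\f}$ be the relative modular operator and $\s^{\psi,\f}_t(x)=(D\psi:D\f)_t\,\s^\f_t(x)$. For $x\in\M$ we have
\begin{equation}\label{mod}
\Delta_{\psi,\f}^{it}\,x\xi_\f=\s_t^{\psi,\f}(x)\xi_\f\ ,\qquad \Delta_{\psi,\f}^{1/2}\,x\xi_\f=\xi_\psi x\ .
\end{equation}
We set $\delta_{\psi,\f}(x)=-i\frac{d}{dt}\s_t^{\psi,\f}(x)|_{t=0}$, a $\s$-weak derivative. It exists if and only if $t\mapsto\s_t^{\psi,\f}(x)$ is Lipschitz in norm, and its norm is the Lipschitz constant. We have
\[
\delta_{\chi,\f}(yx)=\delta_{\chi,\psi}(y)x+y\,\delta_{\psi,\f}(x)\ ,\qquad \delta_{\f,\psi}(x^*)=-\delta_{\psi,\f}(x)^*\ .
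\]

For a selfadjoint $V\in\M$, the {\it perturbed functional} $\psi^V$ is the faithful normal positive functional determined by $\log\Delta_{\psi^V,\f}=\log\Delta_{\psi,\f}+V$. We do not normalise it. We shall use the following facts \cite{A,DJP}.
\begin{itemize}
\item[(P1)] $(\psi^V)^W=\psi^{V+W}$ and $u\psi^Vu^*=(u\psi u^*)^{uVu^*}$ for unitary $u$. If $V$ is in the centraliser of $\psi$, then $\psi^V=\psi(e^V\cdot)$. Moreover
\begin{equation}\label{pert}
\delta_{\psi^V,\f^W}(x)=\delta_{\psi,\f}(x)+Vx-xW\ .
\end{equation}
\item[(P2)] $e^{-\|V\|}\psi(1)\leq\psi^V(1)\leq e^{\|V\|}\psi(1)$. If a bounded sequence $V_n$ tends strongly to $V$, then $\psi^{V_n}\to\psi^V$ in norm.
\item[(P3)] If $C^{-1}\psi\leq\f\leq C\psi$ for some $C$, then $\f=\psi^V$ for some $V$. Hence the functionals $\psi^V$ are norm dense in $\M_*^+$.
\end{itemize}

We say that $x$ {\it intertwines $\f$ with $\psi$} if $x\xi_\f=\xi_\psi x$. By \eqref{mod}, this means $\delta_{\psi,\f}(x)=0$. If an isometry $v$ intertwines $\f$ with $\psi$, then $vv^*$ is in the centraliser of $\psi$ and $v\f v^*=\psi(vv^*\,\cdot)$. Conversely, an isometry $v$ with $vv^*$ in the centraliser of $\psi$ intertwines $v^*\psi v$ with $\psi$. By \eqref{pert}, an intertwiner $x$ of $\f$ with $\psi$ also intertwines $\f^W$ with $\psi^V$ whenever $Vx=xW$.

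The Connes--St{\o}rmer theorem \cite{CS} says that, in a $\III_1$ factor, $\inf_u\|u\xi u^*-\zeta\|=0$ for all $\xi,\zeta\in L^2(\M)_+$ of equal norm, the infimum being over the unitaries of $\M$. We need it in the following form.

\begin{lemma}\label{CS}
Let $\M$ be a $\III_1$ factor, $\xi,\zeta\in L^2(\M)_+$ with $\zeta\neq0$, and $\e>0$.
\begin{itemize}
\item[$(a)$] If $\|\xi\|\leq\|\zeta\|$, there is an isometry $z\in\M$ with $\|z\xi-\zeta z\|<\e$.
\item[$(b)$] If $r>\|\xi\|^2/\|\zeta\|^2$, there are finitely many $z_j\in\M$ with
\[
\sum_j z_j^*z_j=1\ ,\qquad \sum_j z_jz_j^*\leq r\ ,\qquad \sum_j\|z_j\xi-\zeta z_j\|^2<\e\ .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Call a Cuntz family a family of isometries of $\M$ whose range projections sum to $1$.

$(a)$: Take a Cuntz family $s_1,s_2$ and $\xi'\in L^2(\M)_+$ with $\|\xi\|^2+\|\xi'\|^2=\|\zeta\|^2$. Choose a unitary $u$ with $\|u(s_1\xi s_1^*+s_2\xi's_2^*)u^*-\zeta\|<\e$ and put $z=us_1$.

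$(b)$: Choose positive integers with $\|\xi\|^2/\|\zeta\|^2\leq m/n\leq r$, and Cuntz families $s_1,\dots,s_n$ and $t_1,\dots,t_m$. Apply $(a)$, with tolerance $\e^{1/2}$, to $\sum_k s_k\xi s_k^*$ and $\sum_i t_i\zeta t_i^*$. The elements $n^{-1/2}t_i^*zs_k$ have the required properties.
\end{proof}

\subsection{The conjugacy theorem}
The key fact is that an approximate intertwining isometry can be made exact by a perturbation of small norm, provided it leaves some room in the target.

\begin{theorem}\label{lift}
Given $0<\theta<1$ and $\e>0$, there is $\eta>0$ with the following property. Let $\M$ be a $\III_1$ factor, $\f(1)=1-\theta$, $\psi(1)=1$, and let $v_0\in\M$ be an isometry with
\[
\|v_0\xi_\f-\xi_\psi v_0\|\leq\eta\ .
\]
Then there are an isometry $v\in\M$ and a selfadjoint $W\in\M$ such that $\psi^W$ is a state, $v$ intertwines $\f$ with $\psi^W$, and
\[
\|W\|<\e\ ,\qquad \|(v-v_0)\xi_\f\|<\e\ .
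\]
\end{theorem}
\noindent
We prove this in the Appendix, and derive \eqref{main} from it now. In the rest of this section $\M$ is a $\III_1$ factor.

\begin{proposition}\label{global}
If $\f(1)=\psi(1)$ and $\e>0$, there are a unitary $u\in\M$ and a selfadjoint $V\in\M$ with $u\f u^*=\psi^V$ and $\|V\|<\e$.
\end{proposition}
\begin{proof}
We may assume that $\f,\psi$ are states. Fix a state $\chi$. We construct selfadjoint elements $V_0=0,V_1,\dots$ and isometries $v_1,v_2,\dots$ with orthogonal ranges such that $\psi_n\equiv\psi^{V_n}$ is a state and $v_k$ intertwines $2^{-k}\chi$ with $\psi_n$ for $k\leq n$.

Suppose this is done up to $n$. The projection $q=1-\sum_{k\leq n}v_kv_k^*$ is in the centraliser of $\psi_n$, and $\psi_n(q)=2^{-n}$. Take an isometry $r$ with $rr^*=q$ and consider the state $\psi'=2^nr^*\psi_nr$. By Lemma \ref{CS}$(a)$ and Theorem \ref{lift}, there are an isometry $v$ and a selfadjoint $W$, $\|W\|<2^{-n-2}\e$, such that $\psi'^W$ is a state and $v$ intertwines $\frac12\chi$ with $\psi'^W$. Put
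\[
V_{n+1}=V_n+rWr^*\ ,\qquad v_{n+1}=rv\ .
\]
As $rWr^*v_k=0$, each $v_k$ with $k\leq n$ intertwines $2^{-k}\chi$ with $\psi_{n+1}$. Moreover $r$ intertwines $2^{-n}\psi'^W$ with $\psi_{n+1}$. So $\psi_{n+1}$ is a state and $v_{n+1}$ is as required.

The norm limit $V'$ of the $V_n$ has $\|V'\|<\e/2$, and $\psi^{V'}$ is a state by (P2). Since $(V'-V_k)v_k=0$, the isometry $v_k$ intertwines $2^{-k}\chi$ with $\psi^{V'}$. Thus $\sum_k\psi^{V'}(v_kv_k^*)=1$. By faithfulness $\sum_kv_kv_k^*=1$, and
\[
\psi^{V'}=\sum_k2^{-k}v_k\chi v_k^*\ .
\]
In the same way $\f^{V''}=\sum_k2^{-k}w_k\chi w_k^*$, with $\|V''\|<\e/2$ and isometries $w_k$ whose range projections sum to $1$. The unitary $u=\sum_kv_kw_k^*$ carries $\f^{V''}$ to $\psi^{V'}$. By (P1) we may take $V=V'-uV''u^*$.
\end{proof}

If the two states are close, the unitary can be taken close to the identity.

\begin{proposition}\label{local}
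Given a state $\f$ and $\e>0$, there is $\gamma>0$ such that, for every state $\psi$ with $\|\psi-\f\|<\gamma$, the unitary in Proposition \ref{global} can be chosen with $\|(u-1)\xi_\f\|<\e$.
\end{proposition}
\begin{proof}
Assume $\e<1$. Put $\e'=\e/5$, $\theta=\e'^2$, and let $\eta\leq\e'$ be given by Theorem \ref{lift} for $\theta,\e'$. Set $\gamma=\eta^2/2$.

Apply Proposition \ref{global} to $(1-\theta)s_1\f s_1^*+\theta s_2\f s_2^*$ and $\f$, with $s_1,s_2$ a Cuntz family. By (P2) we get a state $\f_0=\f^{V_0}$, with $\|V_0\|<\e'$ and $\|\f_0-\f\|<\gamma$, whose centraliser contains a projection $p$ with $\f_0(p)=1-\theta$. Let $r_1,r_2$ be isometries with ranges $p$, $1-p$, and put $\f_i=r_i^*\f_0r_i$.

If $\|\psi-\f\|<\gamma$, then
\[
\|r_1\xi_{\f_1}-\xi_\psi r_1\|=\|(\xi_{\f_0}-\xi_\psi)r_1\|\leq\eta\ .
\]
Let $v,W$ be given by Theorem \ref{lift} for $\f_1,\psi$ and $v_0=r_1$. Take an isometry $s$ with range $1-vv^*$. Both $\f_2$ and $\psi_2=s^*\psi^Ws$ have mass $\theta$. So $u_2\f_2u_2^*=\psi_2^{W_2}$ for a unitary $u_2$ and some $W_2$ with $\|W_2\|<\e'$.

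The unitary $u=vr_1^*+su_2r_2^*$ intertwines $\f_0$ with $\psi^{W+sW_2s^*}$. Hence $u\f u^*=\psi^V$, where $V=W+sW_2s^*-uV_0u^*$ has norm less than $\e$. Finally
\[
\|(u-1)\xi_\f\|\leq\|(v-r_1)\xi_{\f_1}\|+2\theta^{1/2}+2\|\xi_\f-\xi_{\f_0}\|<\e\ .\qedhere
\]
\end{proof}

\begin{theorem}\label{WvN}
Let $\M$ be a $\III_1$ factor with separable predual, $\f,\psi$ faithful normal states of $\M$, and $\e>0$.
\begin{itemize}
\item[$(a)$] For every $\s$-weakly dense unital $C^*$-subalgebra $\gA\subset\M$, there are a unitary $u\in\M$ and a selfadjoint $V\in\gA$ with
\[
u\f u^*=\psi^V\ ,\qquad\|V\|<\e\ .
\]
\item[$(b)$] If $\gA=\M$, one can require in addition that $e^{-\e}\psi\leq u\f u^*\leq e^{\e}\psi$.
\end{itemize}
\end{theorem}
\begin{proof}
$(a)$: We use successive corrections, as in the proof of Kadison's transitivity theorem. Put $\e_n=2^{-n-1}\e$ for $n\geq0$. We construct unitaries $u_n$ and selfadjoint elements $A_n\in\gA$, $W_n\in\M$ such that
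\[
u_n\f u_n^*=\psi^{A_n+W_n}\ ,\qquad\|W_n\|<\e_n\ ,\qquad\|A_{n+1}-A_n\|<\e_n\ ,
\]
\begin{equation}\label{cauchy}
\|(u_{n+1}-u_n)\xi_\f\|+\|(u_{n+1}^*-u_n^*)\xi_\f\|<2^{-n}\ .
\end{equation}
Proposition \ref{global} gives $u_0$ and $W_0$, with $A_0=0$.

Given the $n$-th data, put $\f_n=u_n\f u_n^*$. By Kaplansky's theorem there are selfadjoint $B_k\in\gA$, $\|B_k\|\leq\|W_n\|$, tending strongly to $W_n$. By (P2), $\psi^{A_n+B_k}\to\f_n$ in norm. After adding to $B_k$ scalars that tend to $0$, these functionals are states. For large $k$, Proposition \ref{local} gives a unitary $u'$ with
\[
u'\f_nu'^*=\psi^{A_n+B_k+W_{n+1}}\ ,\qquad\|W_{n+1}\|<\e_{n+1}\ .
\]
As $\xi_{\f_n}$ is separating, $u'$ can be taken in any given $^*$-strong neighbourhood of $1$. So $A_{n+1}=A_n+B_k$ and $u_{n+1}=u'u_n$ will do, for $k$ large enough.

By \eqref{cauchy}, $u_n$ converges $^*$-strongly to a unitary $u$. The $A_n$ converge in norm to some $V\in\gA$ with $\|V\|<\e$, and $u\f u^*=\psi^V$ by (P2).

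$(b)$: Write $\s=\s^{\psi,\f}$, $\delta=\delta_{\psi,\f}$. By Proposition \ref{global} and \eqref{pert}, for any $\gamma>0$ there is a unitary $u_0$ with $\|\delta(u_0)\|<\gamma$. The element $x=\pi^{-1/2}\int e^{-t^2}\s_t(u_0)dt$ is entire, and
\[
\s_z(x)-u_0=\pi^{-1/2}\int e^{-(t-z)^2}\big(\s_t(u_0)-u_0\big)dt=O(\gamma)\ ,\qquad|z|\leq1\ .
\]
For small $\gamma$, $x$ is invertible and $u=x(x^*x)^{-1/2}$ is unitary. The formula
\[
\s_z(u)=\s_z(x)\big(\s_{\bar z}(x)^*\s_z(x)\big)^{-1/2}
\]
continues $\s_t(u)$ analytically to the strip $|{\rm Im}\,z|\leq1$, and $\s_z(u)-u=O(\gamma)$ for $|z|\leq1$.

By Cauchy's estimate, the selfadjoint element $V=-\delta(u)u^*$ is $O(\gamma)$, and $u\f u^*=\psi^V$ by \eqref{pert}. By \eqref{mod}, $\xi_\psi=a\,\xi_{u\f u^*}$ with $a=\s_{-i/2}(u)u^*=1+O(\gamma)$. Applying $J$ we get
\begin{equation}\label{vec}
\xi_\psi=\xi_{u\f u^*}\,a^*\ .
\end{equation}
Hence $\|a\|^{-2}\psi\leq u\f u^*\leq\|a^{-1}\|^2\psi$, and it remains to take $\gamma$ small.
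\end{proof}

\section{Quantum channels and heat reservoirs}\label{Phys}
We fix an inverse temperature $\beta=1/kT>0$. A {\it reservoir} is a factor with a faithful normal state $\omega$. Its dynamics is $\s^\omega_{-t/\beta}$, the only one for which $\omega$ is a $\beta$-KMS state.

\subsection{The free energy as a shift of the Hamiltonian}
We recall the construction in \cite{L}. Let $\alpha:\N\to\M$ be a faithful, normal, unital, completely positive map between $\III_1$ factors. It has a minimal dilation $\alpha=v^*\rho(\cdot)v$, where $\rho:\N\to\M$ is a homomorphism and $v\in\M$ an isometry. The pair $(\rho,v)$ is unique up to the replacement by $(\Ad u\circ\rho,uv)$, with $u\in\M$ unitary. Assume that the minimal index $d(\alpha)^2$ of $\rho(\N)\subset\M$ is finite, and let $\Phi$ be the minimal left inverse of $\rho$.

Given a faithful normal input state $\omega$ of $\M$, the {\it physical Hamiltonian} on $L^2(\M)$ and the {\it incremental free energy} are
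\[
H_\alpha=-\beta^{-1}\log\Delta_{\omega\alpha\Phi,\,\omega}-\beta^{-1}\log d(\alpha)\ ,\qquad F_\alpha=-\beta^{-1}\log d(\alpha)\ .
\]
The Hamiltonian of the identity channel is $H_0=-\beta^{-1}\log\Delta_\omega$.

\begin{corollary}\label{shift}
For every $\e>0$, the minimal dilation of $\alpha$ can be chosen so that
\[
H_\alpha=H_0+F_\alpha+V\ ,\qquad V=V^*\in\M\ ,\quad\|V\|<\e\ .
\]
$F_\alpha$ is the only real number with this property.
\end{corollary}
\begin{proof}
Changing the dilation by $u$ changes the state $\omega\alpha\Phi$ to $u(\omega\alpha\Phi)u^*$. By Theorem \ref{WvN} we can make it equal to $\omega^{-\beta V}$ with $\|V\|<\e$, which is the stated formula. Conversely, if $H_\alpha=H_0+F+V$, then $\omega\alpha\Phi=e^{\beta(F_\alpha-F)}\omega^{-\beta V}$. Evaluating at $1$ and using (P2), we get $|F-F_\alpha|\leq\|V\|$.
\end{proof}

\subsection{The heat of erasure}
Let $(\N,\omega)$ be a reservoir. By a {\it memory} we mean a finite index inclusion of factors $\N\subset\M$. The usual $n$-level memory is $\M=\N\otimes M_n(\mathbb C)$.

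Let $E:\M\to\N$ be the minimal expectation and $d^2$ its index. The memory observables form the finite dimensional algebra $\C=\N'\cap\M$. The functional $\Tr=d\,E|_\C$ is a trace, and for a projection $e\in\C$
\[
d(e)\equiv\Tr e
\]
is the square root of the minimal index of $\N e\subset e\M e$, see \cite{Hi}. A {\it memory state} is a positive $D\in\C$ with $\Tr D=1$, and its entropy is $S(D)=-\Tr D\log D$. We set $\log D=0$ on the kernel of $D$. The uniform state $e/d(e)$ has entropy $\log d(e)$.

Put $\bar\omega=d\,\omega\circ E$, $H=-\beta^{-1}\log\Delta_{\bar\omega}$ and $\tau_t=\Ad e^{itH}$. The group $\tau$ extends the dynamics of $\N$ to $\M$ and acts trivially on $\C$, so the memory carries no energy. For $x$ in the domain of $\delta_{\bar\omega,\bar\omega}$ we write $[H,x]=-\beta^{-1}\delta_{\bar\omega,\bar\omega}(x)$. When the memory is in the state $D$, the total system is in the product state $\omega_D=\bar\omega(D\,\cdot)$.

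A {\it transition} from $D$ is a partial isometry $v\in\M$ in this domain such that $v^*v$ is the support $e$ of $D$. For example, a unitary $U$ in the domain gives the transition $Ue$. The {\it heat operator} of $v$ is the selfadjoint element $v^*[H,v]$. The {\it mean heat} $Q(v)$ and the {\it final memory state} $D_v$ are defined by
\[
Q(v)=\omega_D\big(v^*[H,v]\big)\ ,\qquad\Tr(D_vx)=\omega_D(v^*xv)\ ,\quad x\in\C\ .
\]
Part $(a)$ below is the inequality of \cite{RW,JP}, adapted to this setting.

\begin{theorem}\label{Landauer}
Let $\N\subset\M$ be a memory over the reservoir $(\N,\omega)$.
\begin{itemize}
\item[$(a)$] Every transition $v$ from $D$ satisfies $\beta Q(v)\geq S(D)-S(D_v)$.
\item[$(b)$] Let $\N$ be of type $\III_1$, let $D,D'$ be memory states with supports $e,e'$, and let $\e>0$. There is a transition $v$ from $D$ with $vv^*=e'$ and
\[
\big\|\beta[H,v]-(\log D')v+v\log D\big\|<\e\ ,\qquad e^{-\e}\omega_{D'}\leq v\omega_Dv^*\leq e^\e\omega_{D'}\ .
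\]
As $\e\to0$, we have $D_v\to D'$ and $\beta Q(v)\to S(D)-S(D')$.
\end{itemize}
\end{theorem}
\begin{proof}
$(a)$: Let $D_1$ be an invertible memory state. Put $\f=\bar\omega^{\log D}$ and $\psi=\omega_{D_1}=\bar\omega^{\log D_1}$. Then $\f(e\,\cdot)=\omega_D$, so $v\xi_\f$ is a unit vector. By \eqref{mod}, \eqref{pert} and Jensen's inequality,
\begin{equation}\label{Jensen}
\begin{split}
S(D)+\Tr(D_v\log D_1)-\beta Q(v)&=(v\xi_\f,\log\Delta_{\psi,\f}\,v\xi_\f)\\
&\leq2\log(v\xi_\f,\xi_\psi v)\leq0\ .
\end{split}
\end{equation}
Take $D_1=(1-t)D_v+t/d$ and let $t\to0$.

$(b)$: $\M$ is of type $\III_1$, since this property is preserved in both directions by finite index inclusions \cite{Loi}. Take isometries $r,r'\in\M$ with ranges $e,e'$. They intertwine the faithful states $\f=r^*\omega_Dr$ and $\psi=r'^*\omega_{D'}r'$ with $\bar\omega^{\log D}$ and $\bar\omega^{\log D'}$ respectively. Let $u,V$ be given by Theorem \ref{WvN}$(b)$, and put $v=r'ur^*$. By \eqref{pert} and the Leibniz rule,
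\[
-\beta[H,v]+(\log D')v-v\log D=r'\delta_{\psi,\f}(u)r^*=-r'Vur^*\ .
\]
This gives the first inequality. The second follows from $e^{-\e}\psi\leq u\f u^*\leq e^\e\psi$, and it implies $D_v\to D'$. Finally, $\beta Q(v)$ is within $\e$ of $S(D)+\Tr(D_v\log D')$.
\end{proof}

\begin{corollary}\label{erase}
Let $\N$ be of type $\III_1$ and $e,e'\in\C$ non-zero projections. For every $\e>0$ there is $v\in\M$ with $v^*v=e$, $vv^*=e'$ and
\[
\Big\|\,[H,v]-kT\log\frac{d(e)}{d(e')}\;v\,\Big\|<\e\ .
\]
The number $kT\log\big(d(e)/d(e')\big)$ is the infimum of the mean heat over all transitions from $e/d(e)$ with range under $e'$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{Landauer} to the uniform states, and note that a memory state supported under $e'$ has entropy at most $\log d(e')$.
\end{proof}

With $d(e')=1$, a memory of index $d(e)^2$ is thus erased without error, and the heat operator is within $\e$ of the constant $kT\log d(e)$. In $\N\otimes M_3(\mathbb C)$, the choice $e=e_{11}+e_{22}$, $e'=e_{33}$ gives Landauer's value $kT\log2$.

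More generally, let $\rho$ be a finite index endomorphism of $\N$, and embed $\N$ in $M_2(\N)$ by $n\mapsto{\rm diag}(\rho(n),n)$. Then $d(e_{11})=d(\rho)$ and $d(e_{22})=1$, so the optimal heat is $kT\log d(\rho)=-F_\rho$. The injective $\III_1$ factor has endomorphisms of index $2$, and for them we obtain $\frac12kT\log2$.

In these examples the initial and final supports are orthogonal. This can always be arranged by doubling the number of levels of the memory, and the transition is then the result of a Hamiltonian evolution.

\begin{proposition}\label{dyn}
Let $v$ be a transition from $D$ with $vv^*$ orthogonal to $v^*v$. Up to a phase and the free evolution, $v$ is produced in any given time by a bounded, norm continuous, time dependent interaction in $\M$ that vanishes at the initial and final times.

Let moreover $\gA\subset\M$ be a $\s$-weakly dense, $\tau$-invariant $C^*$-subalgebra on which $\tau$ is pointwise norm continuous. Then the interaction can be taken in $\gA$, with arbitrarily small changes in the final memory state and in the mean heat.
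\end{proposition}
\begin{proof}
Put $s=v+v^*$ and $e=v^*v$. Let $\vartheta$ increase smoothly from $0$ to $\pi/2$, being constant near the initial and final times. The propagator of $H+\vartheta'(t)\tau_{-t}(s)$ is $e^{-itH}e^{-i\vartheta(t)s}$, and $e^{-i\pi s/2}e=-iv$.

For the second statement, put $m_r(x)=r^{-1}\int_0^r\tau_t(x)dt$, and take a bounded sequence of selfadjoint $a_n\in\gA$ tending strongly to $s$. As $n\to\infty$, the elements $m_r(a_n)$ and $[H,m_r(a_n)]=-i(\tau_r(a_n)-a_n)/r$ tend strongly and boundedly to $m_r(s)$ and $m_r([H,s])$. As $r\to0$, these tend in the same way to $s$ and $[H,s]$. Replace $s$ by $m_r(a_n)$ and use Duhamel's formula
\[
[H,e^{ia}]=i\int_0^1e^{ita}[H,a]e^{i(1-t)a}dt\ .\qedhere
\]
\end{proof}

We turn to the converse. Say that a reservoir $(\N,\omega)$ {\it erases $n$ levels at Landauer's cost} if there is a sequence of transitions $v\in\N\otimes M_n(\mathbb C)$ from $D=1/n$ with $D_v\to e_{11}$ and $\beta Q(v)\to\log n$.

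\begin{theorem}\label{converse}
Let $(\N,\omega)$ be a reservoir. Then $\N$ is of type $\III_1$ if and only if every reservoir $(\N,\omega^V)$, with $V=V^*\in\N$ and $\omega^V(1)=1$, erases two levels and three levels at Landauer's cost.
\end{theorem}
\begin{proof}
The condition is necessary by Theorem \ref{Landauer}$(b)$.

Suppose that $(\N,\omega)$ erases $n$ levels at Landauer's cost. Along the given sequence, choose $D_1$ in \eqref{Jensen} so that $D_1\to e_{11}$ and $\Tr(D_v\log D_1)\to0$. Then $(v\xi_\f,\xi_\psi v)\to1$, and hence $\|v\xi_\f-\xi_\psi v\|\to0$. Here $\xi_\f=n^{-1/2}\xi_\omega\otimes1$ and $\xi_\psi\to\xi_\omega\otimes e_{11}$. Looking at the first column of $v$, we find that $v_{i1}\xi_\omega\to0$ for $i>1$, and that the contractions $x=v_{11}\in\N$ satisfy
\begin{equation}\label{eig}
\|x\xi_\omega\|\to1\ ,\qquad\|n^{-1/2}x\xi_\omega-\xi_\omega x\|\to0\ .
\end{equation}
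The set of normal states admitting contractions as in \eqref{eig} is norm closed. If it contains all states $\omega^V$, it therefore contains all normal states, by (P3). By \eqref{mod}, $1/n$ then lies in the spectrum of the modular operator of every faithful normal state.

The non-zero points common to these spectra form the closed subgroup $S(\N)\cap\mathbb R_+^*$ of $\mathbb R_+^*$ \cite{C73}. If this subgroup contains $1/2$ and $1/3$, it is all of $\mathbb R_+^*$, so $\N$ is of type $\III_1$.
\end{proof}

\subsection{Quasi-local perturbations of a reservoir}
An {\it equilibrium system} is a separable unital $C^*$-dynamical system $(\gA,\tau)$ with a $\beta$-KMS state $\omega$. Let $\M$ be the von Neumann algebra it generates in the GNS representation. Adding $V=V^*\in\gA$ to the Hamiltonian gives a dynamics $\tau^V$, whose normal KMS state $\omega_V$ is proportional to $\omega^{-\beta V}$. The corresponding Liouvillean is $L_V=-\beta^{-1}\log\Delta_{\omega_V}$, see \cite{DJP}.

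\begin{corollary}\label{univ}
Let $(\gA,\tau,\omega)$ and $(\gA',\tau',\omega')$ be equilibrium systems, at the same temperature, generating isomorphic $\III_1$ factors. This is the case if both factors are injective and of type $\III_1$. Then the selfadjoint $V\in\gA$ for which $(\M,\tau^V,\omega_V)$ is isomorphic to the $W^*$-dynamical system generated by $(\gA',\tau',\omega')$ are norm dense in the selfadjoint part of $\gA$.
\end{corollary}
\begin{proof}
Identify the two factors. Given $V_0=V_0^*\in\gA$, apply Theorem \ref{WvN}$(a)$ to $\f=\omega'$, $\psi=\omega_{V_0}$ and the image of $\gA$ in $\M$. Lift the resulting perturbation to $\gA$ with the same norm. An isomorphism that matches the states also matches their modular groups. The injective $\III_1$ factor is unique by Haagerup's theorem \cite{H}.
\end{proof}

Systems at different temperatures are compared in the same way after a rescaling of time. Note that $\M$ is injective for every quantum spin system.

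\begin{corollary}\label{spec}
Let $(\gA,\tau,\omega)$ be an equilibrium system generating a $\III_1$ factor $\M$.
\begin{itemize}
\item[$(a)$] The kernel of $L_V$ is one-dimensional for a dense $G_\delta$ set of selfadjoint $V\in\gA$.
\item[$(b)$] Suppose that $\M$ is injective. For a dense set of $V$, the spectrum of $L_V$ is absolutely continuous apart from a simple eigenvalue at $0$. For another dense set of $V$, it is pure point.
\end{itemize}
\end{corollary}
\begin{proof}
$(a)$: The kernel is one-dimensional if and only if $\omega_V$ has trivial centraliser. Such states form a dense $G_\delta$ subset of the faithful normal states of $\M$ \cite{MV}. Its inverse image under $V\mapsto\omega_V$ is a $G_\delta$ by (P2). It is dense by Theorem \ref{WvN}$(a)$, as in the previous proof.

$(b)$: Apply Corollary \ref{univ} to two standard systems generating the injective $\III_1$ factor. The first is the free Fermi gas in $\mathbb R^3$. The second is a chain of non-interacting spins with two alternating, rationally independent level spacings.
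\end{proof}

\section{Appendix. Proof of Theorem \ref{lift}}
We shall choose $T\geq1$ large, depending on $\theta$ and $\e$, and then $\eta\leq\min(\theta^2/20,T^{-2})$ small. In this section $T$ is a time. The symbol $\lesssim$ denotes an inequality up to an absolute constant, and $C_T$ denotes constants depending only on $T$. We write
\[
\xi=\xi_\f\ ,\quad\zeta=\xi_\psi\ ,\quad\s_t=\s_t^{\psi,\f}\ ,\quad\delta=\delta_{\psi,\f}\ ,
\]
\[
\partial x=x\xi-\zeta x\ ,\qquad[x,\xi]=x\xi-\xi x\ .
\]
The first lemma is known, see \cite{C76} and, for the trace case of $(b)$, \cite{AY}.

\begin{lemma}\label{joint}
$(a)$ For $b=b^*\in\M$ there is a finite positive measure $\mu$ on $\mathbb R^2$ such that $\|[f(b),\xi]\|^2=\int|f(s)-f(t)|^2d\mu(s,t)$ for all continuous $f$.

$(b)$ For $y\in\M$ and $\lambda>0$ we have $\|[\,|y|,\xi]\|^2\leq2\|y\xi-\lambda\xi y\|^2$.
\end{lemma}
\begin{proof}
The left and right multiplications by $b$ commute; let $\mu$ be their joint spectral measure in $\xi$. For $(b)$, apply $(a)$ in $M_2(\M)$ to $b=\left(\begin{smallmatrix}0&y^*\\y&0\end{smallmatrix}\right)$ and the vector ${\rm diag}(\xi,\lambda\xi)$, and compare $f(t)=|t|$ with $f(t)=t$.
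\end{proof}

\medskip\noindent{\bf The minimiser.}
Consider on $\M$ the scalar product
\[
\langle x,y\rangle=(x\xi,\zeta y)=(\Delta_{\psi,\f}^{1/4}x\xi,\Delta_{\psi,\f}^{1/4}y\xi)\ ,
\]
with norm $\|\cdot\|_0$. On the unit ball $\M_1$, the map $x\mapsto\Delta_{\psi,\f}^{1/4}x\xi$ is bounded, injective and weakly continuous, hence a weak homeomorphism onto a weakly compact set. So $\M_1$ is complete for $\|\cdot\|_0$, and convergence in this norm implies $\s$-weak convergence on $\M_1$. We have
\begin{equation}\label{polar}
\|\partial x\|^2=\|x\xi\|^2+\|\zeta x\|^2-2\|x\|_0^2\ .
\end{equation}
It follows that
\[
F(x)\equiv\|\partial x\|^2+\f(1-x^*x)=\f(1)+\|\zeta x\|^2-2\|x\|_0^2
\]
is non-negative and lower semicontinuous on $(\M_1,\|\cdot\|_0)$. By assumption $F(v_0)\leq\eta^2$.

We use the Borwein--Preiss principle in the following form \cite[Theorem 2.5.2]{BZ}. Let $F$ be lower semicontinuous and bounded below on a complete metric space, let $F(v_0)\leq\inf F+\gamma$, and let $\mu_0,\mu_1,\dots$ be positive numbers. Then there are points $x_n$ and $w$ such that $w$ minimises $F+\sum_n\mu_n\,{\rm dist}(\cdot,x_n)^2$, $F(w)\leq F(v_0)$ and ${\rm dist}(w,v_0)^2\leq\gamma/\mu_0$.

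Take $\gamma=\eta^2$, $\mu_n=2^{-n-1}\eta$, and put $m=\sum_n2^{-n-1}x_n\in\M_1$. Then $w\in\M_1$ minimises
\[
G(x)=\|\zeta x\|^2-2\|x\|_0^2+\eta\|x-m\|_0^2
\]
on $\M_1$. Moreover $F(w)\leq\eta^2$ and $\|w-v_0\|_0^2\leq2\eta$. With \eqref{polar} this gives
\begin{equation}\label{small}
\|\partial w\|\leq\eta\ ,\qquad\|(1-w^*w)^{1/2}\xi\|\leq\eta\ ,\qquad\|(w-v_0)\xi\|^2\leq8\eta\ .
\end{equation}
Define a normal positive functional $\Lambda$ on $\M$, the density of $F(w)$, by
\[
\Lambda(y^*y)=\|(\partial w)y^*\|^2+\|(1-w^*w)^{1/2}\xi y^*\|^2\ .
\]

\begin{lemma}\label{second}
There are $\zeta_1\in L^2(\M)_+$ with $\|\zeta_1\|\geq\theta/4$ and a normal positive functional $\Lambda'$ with $\Lambda'(1)\lesssim\eta^2$ such that
\begin{equation}\label{stab}
\Lambda(y^*y)\lesssim\|y\xi-\zeta_1y\|^2+\Lambda'(yy^*)+\eta\,\f(y^*y)\ ,\qquad y\in\M\ .
\end{equation}
\end{lemma}
\begin{proof}
Put $c=1-ww^*$. For small real $s$,
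\[
w_s=w(1-s^2y^*y)^{1/2}+s\,cy=w+s\,cy-\tfrac12s^2wy^*y+O(s^4)
\]
belongs to $\M_1$. Indeed it is the product of the row $(w\ \ c)$, which is contractive as $ww^*+c^2\leq1$, with an isometric column. The coefficient of $s^2$ in $G(w_s)$ is therefore non-negative:
\begin{multline*}
\big(\|\zeta cy\|^2-2\|cy\|_0^2\big)+\big(2\re\langle w,wy^*y\rangle-\|\zeta wy^*\|^2\big)\\
+\eta\|cy\|_0^2+\eta\re\langle m-w,wy^*y\rangle\geq0\ .
\end{multline*}
By \eqref{polar}, the first bracket is $\|\partial(cy)\|^2-\|cy\xi\|^2$. Since $\langle x,wy^*y\rangle=(x\xi y^*,\zeta wy^*)$, the second bracket is $\|w\xi y^*\|^2-\|(\partial w)y^*\|^2$. Adding and subtracting $\|y\xi\|^2=\|\xi y^*\|^2$, we obtain
\[
\Lambda(y^*y)\leq\|\partial(cy)\|^2+\|(1-c^2)^{1/2}y\xi\|^2+\eta\|cy\|_0^2+\eta\,|((m-w)\xi y^*,\zeta wy^*)|\ .
\]
The last two terms are at most
\[
\eta\|y\xi\|\big(\|y\xi\|+\|\partial(cy)\|\big)\qquad\text{and}\qquad2\eta\|y\xi\|\big(\|y\xi\|+\Lambda(y^*y)^{1/2}\big)\ .
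\]
As $\eta\leq1/2$, it follows that
\begin{equation}\label{stab0}
\Lambda(y^*y)\lesssim\|\partial(cy)\|^2+\|(1-c^2)^{1/2}y\xi\|^2+\eta\,\f(y^*y)\ .
\end{equation}

Now set
\[
\zeta_1=c\zeta c\ ,\qquad\Lambda'(yy^*)=\|(c\zeta_1-\zeta c)y\|^2+\|(1-c^2)^{1/2}\zeta_1y\|^2\ .
\]
Then \eqref{stab} follows from \eqref{stab0}, because
\[
\partial(cy)=c(y\xi-\zeta_1y)+(c\zeta_1-\zeta c)y\ ,\qquad y\xi=(y\xi-\zeta_1y)+\zeta_1y\ .
\]

It remains to estimate $\zeta_1$ and $\Lambda'(1)$. Applying $J$ to $\partial w$ gives $\|\xi w^*-w^*\zeta\|\leq\eta$. Hence, by \eqref{small},
\[
\|c\zeta-\zeta c\|\leq2\eta\ ,\qquad\psi(c-c^2)=\|(1-w^*w)^{1/2}w^*\zeta\|^2\leq4\eta^2\ .
\]
So $\|(c-c^2)\zeta\|\leq2\eta$ and $\|(1-c^2)^{1/2}\zeta_1\|^2\leq8\eta^2$. Also $\|\zeta_1-\zeta c\|=\|\zeta_1-c\zeta\|\leq4\eta$, and thus $\|c\zeta_1-\zeta c\|\leq6\eta$. This gives $\Lambda'(1)\leq44\eta^2$. Finally,
\[
\|\zeta_1\|\geq1-\|w^*\zeta\|-4\eta\geq1-\|\xi\|-5\eta\geq\theta/4\ .\qedhere
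\]
\end{proof}

The next step eliminates $\zeta_1$ and $\Lambda'$. It is the only point of this section where the type of $\M$ is used.

\begin{lemma}\label{Hardy}
For every positive $b\in\M$ we have $\Lambda(b^2)\lesssim\|[b,\xi]\|^2+\eta\,\f(b^2)$.
\end{lemma}
\begin{proof}
Let $b\neq0$ have support $p$, and put $\xi_1=p\xi p\in L^2(\M)_+$. Then $\|\xi_1\|^2\leq\f(p)$. For $\gamma>0$, Lemma \ref{CS}$(b)$ gives elements $z_j$ with
\[
\sum_jz_j^*z_j=1\ ,\qquad\sum_jz_jz_j^*\leq17\,\theta^{-2}\f(p)\ ,\qquad\sum_j\|z_j\xi_1-\zeta_1z_j\|^2<\gamma\ .
\]
For $y_j=z_jb$ we have $\sum_jy_j^*y_j=b^2$, $\sum_jy_jy_j^*\leq17\,\theta^{-2}\|b\|^2\f(p)$ and
\[
y_j\xi-\zeta_1y_j=z_jp\,[b,\xi]+(z_j\xi_1-\zeta_1z_j)b\ .
\]
Sum \eqref{stab} over the $y_j$ and let $\gamma\to0$. As $\eta^2\theta^{-2}\leq\eta$, we get
\begin{equation}\label{flat}
\Lambda(b^2)\lesssim\|[b,\xi]\|^2+\eta\,\|b\|^2\f(p)\ .
\end{equation}

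To improve the last term, put $f_k(t)=\min\big((t-2^k)_+,2^k\big)$ for $k\in\mathbb Z$. For $s,t\geq0$,
\[
\sum_kf_k(t)^2\geq\frac{t^2}{16}\ ,\qquad\sum_k|f_k(s)-f_k(t)|^2\leq|s-t|^2\ ,\qquad\sum_{k:\,2^k<t}4^k\leq\frac43\,t^2\ .
\]
The element $f_k(b)$ has norm at most $2^k$, and its support is the spectral projection of $b$ for $(2^k,\infty)$. Apply \eqref{flat} to each $f_k(b)$ and sum over $k$. The lemma follows from the three inequalities above and Lemma \ref{joint}$(a)$.
\end{proof}

We now convert this quadratic form inequality into an estimate in operator norm. By \eqref{mod} and the inequality $|\lambda^{it}-1|\leq C_T|\lambda^{1/2}-1|$, valid for $\lambda>0$ and $|t|\leq T$, every $y\in\M$ satisfies
\begin{equation}\label{flow}
\|(\s_t(y)-y)\xi\|\leq C_T\|\partial y\|\ ,\qquad\|(\s^\f_t(y)-y)\xi\|\leq C_T\|[y,\xi]\|\ ,\qquad|t|\leq T\ .
\end{equation}

\begin{lemma}\label{norm}
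The element $x=\frac1T\int_0^T\s_t(w)dt$ satisfies $\|1-x^*x\|\leq C_T\,\eta^{1/2}$.
\end{lemma}
\begin{proof}
Put
\[
a=1-w^*w+\frac1T\int_0^T|\s_t(w)-w|^2dt\ .
\]
Then
\begin{equation}\label{var}
\begin{split}
0\leq1-x^*x&=\frac1T\int_0^T\s_s^\f(1-w^*w)ds+\frac1{T^2}\iint_{0<s<t<T}|\s_t(w)-\s_s(w)|^2ds\,dt\\
&\leq\frac1T\int_0^T\s^\f_s(a)ds\ .
\end{split}
\end{equation}

Let $b\in\M$ be positive. We have $\partial(wb)=w[b,\xi]+(\partial w)b$ and
\[
(\s_t(w)-w)\xi b=(\s_t(wb)-wb)\xi-\s_t(w)(\s_t^\f(b)-b)\xi-(\s_t(w)-w)[b,\xi]\ .
\]
By \eqref{flow} and Lemma \ref{Hardy}, it follows that
\begin{equation}\label{form}
(\xi,a\xi b^2)=\|a^{1/2}\xi b\|^2\leq C_T\big(\Lambda(b^2)+\|[b,\xi]\|^2\big)\leq C_T\big(\|[b,\xi]\|^2+\eta\,\f(b^2)\big)\ .
\end{equation}

We test \eqref{form} on the frequency components of an arbitrary $h\in\M$. Let
\[
R=\eta^{-1/2}\geq T\ ,\qquad g(t)=e^{-t^2/2R^2}\ ,\qquad\hat g(\nu)=\sqrt{2\pi}\,Re^{-R^2\nu^2/2}\ ,
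\]
and put
\[
y_\nu=\int g(t)e^{-i\nu t}\s_t^\f(h)dt\ ,\qquad b_\nu=|y_\nu|\ ,\qquad\nu\in\mathbb R\ .
\]
By Plancherel's theorem, in the $\s$-weak sense,
\[
\int b_\nu^2\,d\nu=2\pi\int g(t)^2\s_t^\f(h^*h)dt\ .
\]
In particular $\int\f(b_\nu^2)d\nu\lesssim R\,\f(h^*h)$. Since $y_\nu\xi=\hat g(\log\Delta_\f-\nu)h\xi$ and $\xi y_\nu=\Delta_\f^{1/2}y_\nu\xi$, Lemma \ref{joint}$(b)$ with $\lambda=e^{-\nu/2}$ gives
\[
\int\|[b_\nu,\xi]\|^2d\nu\leq2\f(h^*h)\int(1-e^{\nu/2})^2\,\hat g(\nu)^2d\nu\lesssim R^{-1}\f(h^*h)\ .
\]

Put $\bar a=\int g(t)^2\s^\f_t(a)dt$. Integrating \eqref{form} with $b=b_\nu$ over $\nu$, we obtain
\[
(\xi h^*,\bar a\,\xi h^*)=\int g(t)^2\big(\xi,a\,\xi\,\s_t^\f(h^*h)\big)dt\leq C_T(R^{-1}+\eta R)\,\|\xi h^*\|^2\ .
\]
The vectors $\xi h^*$ are dense, so $\|\bar a\|\leq C_T\,\eta^{1/2}$. As $g^2\geq e^{-1}$ on $[0,T]$, the lemma follows from \eqref{var}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{lift}.}
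With $x$ as in Lemma \ref{norm}, we have $\delta(x)=-i(\s_T(w)-w)/T$, so $\|\delta(x)\|\leq2/T$. If $\eta$ is small enough, $\|1-x^*x\|\leq1/2$ and $v=x(x^*x)^{-1/2}$ is an isometry. Expanding $(x^*x)^{-1/2}$ in powers of $1-x^*x$, we see that $v$ is in the domain of $\delta$ and $\|\delta(v)\|\lesssim1/T$. By Lemma \ref{norm}, \eqref{flow} and \eqref{small},
\begin{equation}\label{close}
\|(v-v_0)\xi\|\leq\|v-x\|+\|(x-w)\xi\|+\|(w-v_0)\xi\|\leq C_T\,\eta^{1/2}\ .
\end{equation}

Differentiating $v^*v=1$ shows that $v^*\delta(v)$ is selfadjoint. Hence
\[
W_0=-\delta(v)v^*-v\,\delta(v)^*+vv^*\delta(v)v^*
\]
is selfadjoint, $W_0v=-\delta(v)$ and $\|W_0\|\lesssim1/T$. By \eqref{pert}, $v$ intertwines $\f$ with $\psi^{W_0}$. The projection $q=1-vv^*$ is thus in the centraliser of $\psi^{W_0}$, and by (P2)
\[
\psi^{W_0}(q)=\psi^{W_0}(1)-(1-\theta)=\theta+O(1/T)\ .
\]
For large $T$, put $W=W_0+\log\big(\theta/\psi^{W_0}(q)\big)\,q$. Then $\psi^W$ is a state, and $v$ intertwines $\f$ with $\psi^W$ because $qv=0$.

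Choose $T$ so large that $\|W\|<\e$, and then $\eta$ so small that the right hand side of \eqref{close} is less than $\e$. Both choices depend only on $\theta$ and $\e$.\hfill$\square$

\section{Final comments}
The error in Corollary \ref{erase} cannot be removed in general. For an ordinary memory, an exact relation $[H,v]=\lambda v$ with $\lambda\neq0$ would give a non-zero eigenvalue of the Liouvillean of the reservoir, and the free Fermi gas has none. This agrees with the strictness of Landauer's inequality found in \cite{JP}.

The dynamical approach of \cite{JP} and the modular approach of \cite{L} meet in the type $\III_1$ case. There the least dynamical heat of erasure equals $-F_\rho$, and ergodicity holds for a generic quasi-local coupling by Corollary \ref{spec}$(a)$. We do not claim ergodicity along a whole smooth path of couplings, as assumed in \cite{JP}; our processes do not need it.

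In the thermal time proposal of Connes and Rovelli \cite{CR}, the modular flow depends on the state through an inner cocycle. By Theorem \ref{WvN}, on a $\III_1$ factor this cocycle is cohomologous to one with a bounded generator of arbitrarily small norm.

Formula \eqref{vec} has a consequence for entanglement. Any two cyclic and separating unit vectors of a $\III_1$ factor are related exactly by a unitary of $\M$ times an element of $\M'$ that is within $\e$ of a unitary in norm. This is an exact counterpart of the approximate state conversion behind \cite{LSWW}.

\section{Outlook}
Two restrictions in Theorem \ref{WvN} deserve further study. First, the unitary $u$ lies in the von Neumann algebra, and we have no control on the spatial decay of the quasi-local perturbation $V$. In scattering theory, trace class perturbations preserve the absolutely continuous spectrum while compact ones need not. It would be interesting to locate the corresponding threshold for Liouvilleans.

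Second, we do not know whether $u$ can be chosen with $\s^{\psi,\f}$-spectrum contained in $[-\e,\e]$. This would give transitivity on states for the finer metric used in \cite{CT}. It would also confine every single outcome of a two-time measurement of the heat of erasure to an arbitrarily small interval around $kT\log d$.

\end{document}
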